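\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\It}{\mathcal{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\tol}{\mathit{tol}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Keyhole exclusion regions for the pseudospectrum and GMRES iteration counts for the Helmholtz equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability of a weak problem is known to exclude a disc around the origin from the pseudospectrum of its matrix. A disc alone gives no convergence rate for GMRES. We add a bound on the angle between a vector and its image, and determine the largest region excluded by stability, boundedness and this bound. For small pseudospectral levels it contains a keyhole, that is, a disc joined to infinity by a wedge. The resulting GMRES estimate needs no information on eigenvectors.

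We apply it to linear finite elements on quasi-uniform meshes for the Helmholtz equation with absorbing boundary conditions in dimension $d=2,3$, assuming discrete stability uniformly in the wavenumber $\kappa$. Without a preconditioner, GMRES reaches a fixed tolerance in $O(h^{-1})$ steps, and this order is attained when $\kappa^2h$ is small. Next, let the shifted Laplacian with shift $\kappa^2/2$ be inverted by a linear solver with relative $L^2$ error at most $\eta\in(0,1)$. On meshes with $\kappa^2h\log\kappa\le1$, the largest iteration count over all such solvers and right-hand sides is of order $\kappa^{\pi/(2\arccos\eta)}$ if this exponent is less than $d$, and is $\kappa^{d+o(1)}$ otherwise.
\end{abstract}

\section{Introduction}

Finite element matrices for time-harmonic waves are indefinite, and absorbing boundary conditions make them non-normal. Their eigenvalues therefore do not determine how fast GMRES converges. Their field of values (FOV) typically reaches the origin, and the conditioning of their eigenvectors is not known in advance. One would like to predict the number of iterations from the weak problem alone.

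Hannukainen \cite{Ha} proposed to do this through the pseudospectrum. His main result, \cite[Theorem 3.1]{Ha}, states that a stability estimate for the weak problem excludes a disc around the origin. Combined with an inclusion region from the FOV, this is useful as long as the remaining set does not surround the origin. For the Helmholtz equation with wavenumber $\kappa$ and the exactly inverted shifted-Laplace preconditioner \cite{EVO} with shift $\sigma=\kappa^2/2$, he estimated about $\kappa\log(\kappa/\tol)$ iterations for tolerance $\tol$, using an enclosure suggested partly by computations. No count was derived for the unpreconditioned problem, and inexact preconditioners were not analyzed.

The FOV with a disc removed is now well understood. Crouzeix and Greenbaum \cite{CG} showed that it is a spectral set up to a universal constant, and lowered the constant to $4$ in \cite{CG2}, following the proofs of Crouzeix's conjecture \cite{Jin,LS}. Chen and Greif \cite{ChGr} applied this set to saddle-point systems. It gives no convergence when it surrounds the origin. In another direction, Chen, Epperly, Mahoney, Meyer and Urschel \cite{CEMMU} studied matrices whose eigenvalues avoid a sector of opening $\theta$. For normal matrices they showed that the worst-case count grows like the condition number to the power $\pi/\theta$. For non-normal matrices their bound involves the logarithm of the eigenvector condition number.

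For the exact shifted-Laplace preconditioner, the eigenvalues lie in a disc with the origin on its boundary \cite{GEV}. The count is bounded if $\sigma/\kappa$ is small \cite{GGS}, whereas multigrid needs $\sigma$ of order $\kappa^2$ \cite{CoGa}. This gap can be bridged by $O(\kappa)$ steps of a splitting iteration, analyzed in \cite{CHK} with exact inner solves, or by a sufficiently fine coarse space \cite{GN}. In common practice, however, one takes $\sigma\simeq\kappa^2$ and solves the shifted problem only to a fixed accuracy. The excluded disc then has radius of order $1/\kappa$ while the perturbation is of order one, so the disc cannot keep the enclosure from surrounding the origin.

In this paper we enlarge the exclusion region so that it connects the origin to infinity. The additional input is a bound on the angle between $x$ and $Tx$, where $T$ is the preconditioned matrix. For the Helmholtz equation this bound follows from the sign of the absorption, and it persists under any inner solver with relative error $\eta<1$. Theorem \ref{th:excl} gives the optimal exclusion region and contains \cite[Theorem 3.1]{Ha} as the case $\eta=1$. Theorem \ref{th:gmres} bounds the count by a multiple of the condition number to the power
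\begin{equation}\label{eq:gamma}
\gamma(\eta):=\frac{\pi}{2\arccos\eta}.
\end{equation}
This is the exponent of \cite{CEMMU}, obtained here without diagonalizability or any factor measuring non-normality.

Under the discrete stability estimate used in \cite{Ha}, we then treat the two Helmholtz cases left open there. We prove an $O(h^{-1})$ bound without a preconditioner, where $h$ is the mesh size, and an $O((1+\sigma/\kappa)^{\gamma(\eta)})$ bound for the inexact shifted Laplacian with $\sigma\le\kappa^2$. On sufficiently fine meshes both orders are attained by the Helmholtz matrices themselves, the second for fixed $\eta>0$ with $\gamma(\eta)<d$ and a suitably chosen inner solver.

Section 2 fixes the assumptions. Section 3 contains the abstract results, and Section 4 applies them. Section 5 discusses what remains open.

\section{Preliminaries}

Let $V$ be a finite element space with basis $\{\varphi_j\}_{j=1}^N$, and let $\vec x_u\in\C^N$ be the coefficient vector of $u\in V$. A sesquilinear form $a$ on $V$ and its matrix $A$ are related by $a(u,v)=\vec x_v^{\,*}A\vec x_u$. We write $T$ for the matrix to which GMRES is applied, either $A$ or a preconditioned version of it. The space $\C^N$ carries an inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ denotes the induced vector and operator norms. The Euclidean norms are written $|\cdot|$.

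\begin{assumption}\label{as:stab}
There are $0<\delta\le L$ such that $\delta\|x\|\le\|Tx\|\le L\|x\|$ for all $x$.
\end{assumption}

These inequalities express stability and continuity of the weak problem. In the notation of \cite[Corollary 3.1]{Ha}, one can take $\delta=1/C_{2S}$ for the Euclidean norm.

\begin{assumption}\label{as:angle}
There are $\mu\ge0$ and $0\le\eta\le1$ such that
\[
\Re\langle Tx,x\rangle\ge\mu\|Tx\|^2-\eta\|Tx\|\|x\|\qquad\text{for all }x.
\]
\end{assumption}

For $\mu=0$ this says that $T$ turns no vector by more than $\pi-\arccos\eta$, which is a bound on the operator angle of \cite{Gu}. Every matrix satisfies it with $\mu=0$, $\eta=1$. If $\Im a(u,u)\ge0$, then $-\ii A$ satisfies it in the Euclidean inner product with $\mu=\eta=0$. For $\eta>0$ the origin may be an interior point of $FOV(T)=\{\langle Tx,x\rangle:\|x\|=1\}$.

The pseudospectrum is $\Lambda_\epsilon(T)=\{z:\|(zI-T)^{-1}\|\ge\epsilon^{-1}\}$, eigenvalues included, and $\Lambda_\epsilon^c$ is its complement. Let $\Pol_n$ be the set of polynomials of degree at most $n$ with $p(0)=1$. GMRES for $Tx=\vec b$, started from zero and run in the given inner product, has residuals
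\[
\|\vec r_n\|=\min_{p\in\Pol_n}\|p(T)\vec b\|.
\]
For $0<\tol<1$, let $\It(T,\tol)$ be the least $n$ such that $\|\vec r_n\|\le\tol\,\|\vec b\|$ for every $\vec b$. All our upper bounds for $\It$ come from bounds for $\|p(T)\|$.

We will use the theorem of Crouzeix and Palencia \cite{CP}: for every matrix $T$ and every polynomial $p$,
\begin{equation}\label{eq:CP}
\|p(T)\|\le(1+\sqrt2)\max_{FOV(T)}|p|.
\end{equation}

\section{Abstract Framework}

We start with the exclusion region. Define
\[
\Sigma:=\{re^{\ii\theta}:\ \delta\le r\le L,\ \ \mu r\le\eta+\cos\theta\}.
\]
For $\mu=0$ this is an annular sector. For $\mu>0$ the last condition describes the region inside the outer loop of a lima\c{c}on. The next two proofs use the geometry behind the Davis--Wielandt shell \cite{Da} and the scaled relative graph \cite{RHY}.

\begin{theorem}\label{th:excl}
Under Assumptions \ref{as:stab} and \ref{as:angle}, we have $\|(zI-T)x\|\ge\dist(z,\Sigma)\|x\|$ for all $z$ and $x$. Hence
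\begin{equation}\label{eq:excl}
\{z\in\C:\dist(z,\Sigma)>\epsilon\}\subset\Lambda_\epsilon^c .
\end{equation}
Every other point of $\C$ lies in $\Lambda_\epsilon(T)$ for some $T$ satisfying the assumptions with the same constants.
\end{theorem}

\begin{proof}
Let $\|x\|=1$, $r=\|Tx\|$ and $c=\langle Tx,x\rangle/r$. Since $|c|\le1$, the number $c$ is a convex combination of $e^{\pm\ii\theta}$, where $\cos\theta=\Re c$. The assumptions say that both points $re^{\pm\ii\theta}$ lie in $\Sigma$. The quantity
\[
\|(zI-T)x\|^2=|z|^2+r^2-2r\Re(\bar zc)
\]
is the same convex combination of $|z-re^{\pm\ii\theta}|^2$, which proves the inequality. For the last claim take $T=\lambda I$, with $\lambda\in\Sigma$ nearest to the given point.
\end{proof}

The region \eqref{eq:excl} always contains the disc $|z|<\delta-\epsilon$ of \cite[Theorem 3.1]{Ha}. If $\eta<1$ and $\phi=\arccos\eta$, then $\Sigma$ avoids the wedge $|\arg(-z)|<\phi$. So \eqref{eq:excl} also contains this wedge, moved to the left by $\epsilon/\sin\phi$. For small $\epsilon$ the disc and the wedge overlap and form a keyhole.

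In the applications, $\eta$ is the error of an inexact preconditioner.

\begin{lemma}\label{le:pert}
Let $T_0$ satisfy both assumptions with constants $(\delta,L,\mu,0)$, and let $\|E\|\le\eta<1$. Then $(I-E)T_0$ satisfies them with constants $((1-\eta)\delta,(1+\eta)L,\mu,\eta)$.
\end{lemma}

\begin{proof}
Only Assumption \ref{as:angle} needs proof. Measure angles in the real inner product $\Re\langle\cdot,\cdot\rangle$. Let $\|x\|=1$, $w=T_0x$, $y=(I-E)w$, $\theta_1=\angle(x,w)$ and $\theta_2=\angle(w,y)$. Then $\mu\|w\|\le\cos\theta_1$, and $\omega=e^{\ii\theta_2}\|y\|/\|w\|$ satisfies $|\omega-1|=\|y-w\|/\|w\|\le\eta$. In particular $\theta_1,\theta_2\le\pi/2$. By the triangle inequality for angles,
\[
\mu\|y\|\le|\omega|\cos\theta_1=\Re\big(\bar\omega e^{\ii(\theta_1+\theta_2)}\big)\le\eta+\cos(\theta_1+\theta_2)\le\eta+\cos\angle(x,y).
\]
Multiplication by $\|y\|$ gives the claim.
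\end{proof}

We obtain residual polynomials from a generating function, as in the Euler methods of \cite{NV}. A scalar multiplier $\chi$ will compensate for the growth of the resolvent.

\begin{lemma}\label{le:gen}
Let $T$ be invertible. Let $w$ be meromorphic and $\chi$ holomorphic in $|t|<1$. Suppose that $w(0)=0$, that $w$ has a pole at $t_*\in(0,1)$, and that $\chi(t_*)=1$. Suppose also that $F=\chi\,(I-wT)^{-1}$ extends holomorphically to $|t|<1$, and that $|\chi|,\|F\|\le g$ with $g$ continuous on $|t|\le1$. Then
\[
\min_{p\in\Pol_n}\|p(T)\|\le2Jt_*^{n+1},\qquad J:=\frac1{2\pi}\int_{|t|=1}\frac{g(t)}{|t-t_*|}\,|dt| .
\]
\end{lemma}

\begin{proof}
Expand $\chi(t)/(1-w(t)z)=\sum_jq_j(z)t^j$ at $t=0$. Since $w(0)=0$, each $q_j$ is a polynomial of degree at most $j$. Put $q=\sum_{j\le n}q_jt_*^j$. Then $q(T)$ and $q(0)$ are the Taylor sums of order $n$ of $F$ and $\chi$, evaluated at $t_*$. We have $F(t_*)=0$ and $\chi(t_*)=1$. Cauchy's formula for the Taylor remainder, on circles with radius tending to one, gives
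\[
\|q(T)\|\le Jt_*^{n+1},\qquad|q(0)-1|\le Jt_*^{n+1}.
\]
Take $p=q/q(0)$ if $Jt_*^{n+1}\le1/2$, and $p=1$ otherwise.
\end{proof}

\begin{theorem}\label{th:gmres}
Let Assumptions \ref{as:stab} and \ref{as:angle} hold with $\eta<1$, and let $\gamma=\gamma(\eta)$ be given by \eqref{eq:gamma}. Then, for all $n\ge0$,
\[
\min_{p\in\Pol_n}\|p(T)\|\le8\exp\Big(-\frac{n}{72\gamma^2}\Big(\frac{\delta}{16L}\Big)^{\gamma}\Big).
\]
\end{theorem}

\begin{proof}
Put $\phi=\pi/(2\gamma)$, $\beta=6\gamma\ge6$ and $\tau=(2\beta)^{-2}(\delta/(16L))^\gamma$, so that $\beta\tau<1/\beta$. For $\Re\zeta>0$ define
\[
f(\zeta)=4L\Big(2\beta\,\frac{\zeta+\beta\tau}{1+\beta\zeta}\Big)^{1/\gamma}\,\frac{\zeta-\tau}{\zeta+\tau}\,\frac{1+\zeta}{1-\zeta}.
\]
The expression in parentheses has positive real part, and we take the principal power. Thus $f$ is meromorphic, with a zero at $\tau$ and a pole at $1$. We claim that $G=f\,(fI+T)^{-1}$, with $G(1)=I$, is holomorphic and satisfies
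\begin{equation}\label{eq:G}
\|G(\zeta)\|\le2\max(1,|\zeta|/\tau)\le2|\zeta+\tau|/\tau .
\end{equation}

If $|\zeta|\le\beta\tau$, the last two factors of $f$ have moduli at most $1$ and $2$. Hence $|f|\le8L(4\beta^2\tau)^{1/\gamma}=\delta/2$ and $\|G\|\le1$.

If $|\zeta|\ge1/\beta$, the three factors following $4L$ have moduli at least $1$, $1/2$ and $1$. Hence $|f|\ge2L$ and $\|G\|\le2$.

It remains to consider $\zeta=\rho e^{\ii\psi}$ with $\beta\tau\le\rho\le1/\beta$. By symmetry let $0\le\psi<\pi/2$. The function $\Theta(x)=\arg(1+xe^{\ii\psi})$ has derivative at least $(1+x)^{-2}\sin\psi$, so $x\psi/\pi\le\Theta(x)\le\psi/2$ on $[0,1]$. With $s=\tau/\rho+\rho\le2/\beta$ we get
\[
0\le\arg\frac{\zeta+\beta\tau}{1+\beta\zeta}=\psi-\Theta(\beta\tau/\rho)-\Theta(\beta\rho)\le\psi\Big(1-\frac{\beta s}\pi\Big)\le\frac\pi2-\frac{\beta s}2 .
\]
The power in $f$ therefore has argument in $[0,\phi-3s]$. Since $|\arg\frac{1+v}{1-v}|\le2|v|$ for $|v|<1$, the last two factors change the argument by at most $2s$. Thus $|\arg f|\le\phi-s$, and $\dist(-f,\Sigma)\ge|f|\sin s$. Theorem \ref{th:excl} gives $\|G\|\le1/\sin s\le2\rho/\tau$. This proves the claim.

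Now apply Lemma \ref{le:gen} with
\[
\zeta=\frac{1-t}{1+t},\qquad t_*=\frac{1-\tau}{1+\tau},\qquad w=-\frac1f,\qquad\chi=\Big(\frac{2\tau}{\zeta+\tau}\Big)^2 .
\]
Then $F=\chi G$. By \eqref{eq:G} and the identity $\zeta+\tau=(1+\tau)(1-t_*t)/(1+t)$,
\[
|\chi|,\ \|F\|\le\frac{8\tau}{|\zeta+\tau|}\le\frac{8(1-t_*)}{|1-t_*t|}=:g(t).
\]
The Poisson integral gives $J=8/(1+t_*)$. Hence $2Jt_*^{n+1}\le8t_*^n\le8e^{-2n\tau}$.
\end{proof}

By \cite{CEMMU}, the exponent $\gamma$ cannot be lowered even for normal matrices. A lower bound for Helmholtz matrices requires more. They have only a limited number of small approximate eigenvalues, so we need a slowly converging spectrum with few points near the origin. We also need some room between these points and the edges of the sector. The next lemma provides both. Its second step uses the construction of norming sets from Fekete points in \cite{BBCL}.

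\begin{lemma}\label{le:sparse}
Fix $\alpha_0<\pi/2$ and $0<\nu\le1/2$. For $0\le\alpha\le\alpha_0$ and $R\ge2$, put $\gamma=\gamma(\sin\alpha)$, $m(r)=\frac12(r^{-\nu}+(r/R)^\nu)$ and
\[
K=\{\pm\ii re^{\ii\vartheta}:\ 1\le r\le R,\ |\vartheta|\le\alpha(1-m(r))\}.
\]
There are a finite set $Z\subset K$ and weights $\omega_z\ge0$ with sum one such that
\begin{align}
\#\{z\in Z:|z|\le r\}&\le Cr^{\gamma+\nu}&&\text{for }r\ge1,\label{eq:count}\\
\sum_{z\in Z}\omega_z|p(z)|^2&\ge\frac1{49}&&\text{for }p\in\Pol_n,\ n\le cR^\gamma.\label{eq:slow}
\end{align}
The constants $c,C>0$ depend only on $\alpha_0$ and $\nu$.
\end{lemma}

\begin{proof}
We may assume that $R$ exceeds any given constant, because otherwise a small $c$ forces $n=0$ and one point suffices. Let $p$ be any polynomial of degree at most $n$ with $\max_K|p|=1$, and let $M(r)=\max_{|z|\le r}\log^+|p(z)|$.

\emph{Step 1: growth.} We show that
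\begin{equation}\label{eq:growth}
M(r)\le Cn(r/R)^\gamma\qquad(r\ge1).
\end{equation}
Since $K$ contains the segment $\ii[1,R]$, Bernstein's growth lemma gives $M(r)\le n\log(C(1+r/R))$. This proves \eqref{eq:growth} for $r\ge R/r_0$, where $r_0$ is a large constant fixed below.

Let $\phi=\pi/2-\alpha$, so that $\gamma\phi=\pi/2$, and consider the subset
\[
D=\{re^{\ii\theta}:r_0<r<R/r_0,\ |\theta|<\phi+\alpha m(r)\}
\]
of the right half-plane. The sets $D$, $-D$ and $K$ cover the annulus $r_0<|z|<R/r_0$, and $m\le r_0^{-\nu}$ there. The harmonic function $U=\Re(z^\gamma+C_0z^{\gamma-\nu}-C_0R^{-\nu}z^{\gamma+\nu})$ satisfies
\[
r^{-\gamma}U=\cos\gamma\theta+C_0r^{-\nu}\cos(\gamma-\nu)\theta-C_0(r/R)^\nu\cos(\gamma+\nu)\theta .
\]
At $\theta=\phi$, both $\cos(\gamma-\nu)\theta$ and $-\cos(\gamma+\nu)\theta$ equal $\sin\nu\phi$. So there are constants $c_0>0$ and $\theta_0\in(0,\phi)$ such that both are at least $c_0$ when $\big||\theta|-\phi\big|\le\theta_0$. Choose $C_0$ with $2c_0C_0\ge\gamma\alpha+1$. Then choose $r_0$ so large that $\alpha m\le\theta_0$ and $(2C_0+1)m\le\sin\gamma\theta_0$ in the annulus.

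In $\overline D$ we have $r^{-\gamma}U\ge(2c_0C_0-\gamma\alpha)m$ if $|\theta|\ge\phi-\theta_0$, and $r^{-\gamma}U\ge\sin\gamma\theta_0-2C_0m$ otherwise. Therefore $m(r)r^\gamma\le U\le Cr^\gamma$ in $\overline D$. In particular, $U\ge cR^\gamma$ on the outer arc.

The subharmonic function $\log^+|p|$ vanishes on the two sides of $D$, which lie in $K$, and is at most $Cn$ on the outer arc. The maximum principle gives
\[
\log^+|p|\le CnR^{-\gamma}U+\sqrt2\,M(r_0)\,\Re\big[(r_0/z)^{1/2}\big]\quad\text{in }D.
\]
The same argument applies to $p(-z)$. Hence
\[
M(r)\le Cn(r/R)^\gamma+(2r_0/r)^{1/2}M(r_0)\qquad(r_0\le r\le R/r_0).
\]
Taking $r=8r_0$ and using $M(r_0)\le M(8r_0)$ yields $M(r_0)\le CnR^{-\gamma}$, and \eqref{eq:growth} follows. We now fix $n=\lfloor cR^\gamma\rfloor$ with $c$ so small that
\begin{equation}\label{eq:growth2}
\max_{|z|\le r}|p(z)|\le2^{r^\gamma}\qquad(r\ge1).
\end{equation}

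\emph{Step 2: discretization.} For $1\le j\le\lceil\log_2R\rceil$ let
\[
K_j=K\cap\{2^{j-1}\le|z|\le2^j\},\qquad d_j=\lceil2^{(j+1)\gamma}\rceil+3 .
\]
Let $p_j$ be the Taylor polynomial of $p$ at $0$ of degree $d_j$. Cauchy's estimate and \eqref{eq:growth2} with $r=2^{j+1}$ give $|p-p_j|\le1/8$ on $K_j$.

Choose a positive integer $l_j\le Cj$ with $l_jd_j+1\le2^{l_j}$. Let $Z_j\subset K_j$ consist of $l_jd_j+1$ points maximizing the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $K_j$. Interpolating $p_j^{l_j}$ therefore gives $\max_{K_j}|p_j|\le2\max_{Z_j}|p_j|$.

The set $Z=\bigcup_jZ_j$ is independent of $p$ and satisfies \eqref{eq:count}. Moreover $1\le\frac18+2(\max_Z|p|+\frac18)$, while $|p(0)|\le2$ by \eqref{eq:growth2}. Thus $|p(0)|\le7\max_Z|p|$, and by homogeneity this holds for every polynomial of degree at most $n$. By the Hahn--Banach theorem, $p(0)=\sum_Zc_zp(z)$ for all such $p$, with $\sum|c_z|\le7$. Take $\omega_z$ proportional to $|c_z|$ and apply the Cauchy--Schwarz inequality.
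\end{proof}

\section{Examples}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Let $V\subset H^1(\Omega)$ be the space of continuous piecewise linear functions on a shape regular, quasi-uniform mesh of size $h$, with the nodal basis and nodal interpolant $I_h$. We assume $\kappa\ge2$ and $\kappa h\le1$ throughout. The Helmholtz form with first-order absorbing boundary conditions, and its energy norm, are
\[
a(u,v)=(\nabla u,\nabla v)+\ii\kappa(u,v)_{\partial\Omega}-\kappa^2(u,v),\qquad\|u\|_\kappa^2=\|\nabla u\|_0^2+\kappa^2\|u\|_0^2 .
\]
We use the standard estimates $\|u\|_0\simeq h^{d/2}|\vec x_u|$ and $\|\nabla u\|_0\le Ch^{-1}\|u\|_0$ on $V$, and $\|u-I_hu\|_\kappa\le Ch|u|_{H^2}$ on $H^2(\Omega)$. The trace inequality $\|u\|_{\partial\Omega}^2\le C\|u\|_0\|u\|_{H^1}$ implies
\begin{equation}\label{eq:trace}
\kappa\|u\|_{\partial\Omega}^2\le C_T\|u\|_\kappa^2,
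\end{equation}
so $a$ is bounded in $\|\cdot\|_\kappa$ uniformly in $\kappa$.

\begin{assumption}\label{as:helm}
There is $C_S$, independent of $\kappa$ and $h$, such that $\|u\|_\kappa\le C_S\|f\|_0$ whenever $f\in L^2(\Omega)$, $u\in V$ and $a(u,v)=(f,v)$ for all $v\in V$.
\end{assumption}

This is the discrete stability estimate used in \cite[Section 4]{Ha}. It holds, for instance, on convex polygons when $\kappa^2h$ is small enough \cite{Me,GGS}. Constants $c,C>0$ may depend on $\Omega$, the mesh regularity, $C_S$ and the number $\eta_0$ below. They do not depend on $\kappa$, $h$, $\sigma$, $\eta$ or $\tol$.

\subsection{Helmholtz equation without a preconditioner}

A direct application of Theorem \ref{th:gmres} to $-\ii A$ gives a count of order $\kappa^{-1}h^{-2}$. Applying it to a polynomial in $A$ gives the order $h^{-1}$ familiar from conjugate gradients for the Poisson equation.

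\begin{theorem}\label{th:unprec}
Under Assumption \ref{as:helm}, GMRES in the Euclidean inner product satisfies
\[
\It(A,\tol)\le Ch^{-1}\log(8/\tol).
\]
Moreover, there is $c>0$ such that $\It(A,c)\ge ch^{-1}$ whenever $\kappa^2h\le c$.
\end{theorem}

\begin{proof}
Let $H=h^{-d}A$. Then $\Im\, x^*Hx\ge0$. Assumption \ref{as:helm} and the norm equivalence give $|H^{-1}|\le C/\kappa$.

\emph{Step 1: the FOV.} Every $z\in FOV(H)$ equals $a(u,u)$ for some $u$ with $\|u\|_0\le C$ and $g:=\|\nabla u\|_0\le C/h$. The trace inequality gives $|z-g^2|\le C\kappa(g+\kappa)$. Write $z=\omega^2$ with $\Re\omega\ge0$. Then $|\omega+g|\ge\max(g,|\omega-g|)$, so $|\omega-g|\le C\kappa$. Hence, for some constant $C_0$,
\begin{equation}\label{eq:parab}
|\Im\omega|\le C_0\kappa,\qquad|\omega|\le C_0/h .
\end{equation}

\emph{Step 2: a Chebyshev polynomial.} Let $\beta\ge1$ be a constant fixed below. Put $\rho=2C_0/h+2\beta\kappa$ and $z_0=-\ii\beta^2\kappa^2$, and choose an odd integer $k\in[\rho/\kappa,2\rho/\kappa]$. The formula
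\[
q(\omega^2)=\sin^2\big(k\arcsin(\omega/\rho)\big)
\]
defines a polynomial $q$ of degree $k$ with $q(0)=0$. For $|v|\le1/2$ we have $|\arcsin v|\le2|v|$ and $\frac12|\Im v|\le|\Im\arcsin v|\le2|\Im v|$. For all complex $\theta$ we have $\sinh|\Im\theta|\le|\sin\theta|\le e^{|\Im\theta|}\min(1,|\theta|)$. With \eqref{eq:parab} these give
\[
|q(z)|\le e^{8C_0}\min(1,16|z|/\kappa^2)\ \text{ on }FOV(H),\qquad|q(z_0)|\ge\sinh^2(\beta/3).
\]
So the polynomial
\[
q_1(z)=\frac{(z-z_0)\,q(z)}{z\,q(z_0)}
\]
is bounded on $FOV(H)$ by $e^{8C_0}(1+16\beta^2)/\sinh^2(\beta/3)$. Fix $\beta$ so that this is at most $1/5$. By \eqref{eq:CP}, $|q_1(H)|\le1/2$.

\emph{Step 3: the angle condition.} Let $T_0=H(H-z_0I)^{-1}$. Since $\Im\,x^*Hx\ge0$, the matrix $2T_0-I=(H+z_0I)(H-z_0I)^{-1}$ is a contraction, and so is its adjoint. Hence
\[
\Re\,x^*T_0x\ge\max(|T_0x|^2,|T_0^*x|^2).
\]
Also $|T_0|\le1$ and $|T_0^{-1}|\le1+\beta^2\kappa^2|H^{-1}|\le C\kappa$. The function
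\[
q_2(z)=\frac z{z-z_0}\Big(1-\frac{q(z)}{q(z_0)}\Big)
\]
is a polynomial of degree $k$ with $q_2(0)=0$, and $T:=q_2(H)=T_0-T_0q_1(H)T_0$. Therefore
\[
\Re\,x^*Tx\ge\Re\,x^*T_0x-\tfrac12|T_0^*x||T_0x|\ge0,\qquad|T|\le\tfrac32,\qquad|T^{-1}|\le2|T_0^{-1}|.
\]
Theorem \ref{th:gmres} with $\eta=0$ gives $p\in\Pol_n$ with $|p(T)|\le\tol$ and $n\le C\kappa\log(8/\tol)$. The polynomial $p(q_2(h^{-d}z))$ belongs to $\Pol_{nk}$, and $k\le C/(\kappa h)$. This proves the upper bound.

\emph{Step 4: the lower bound.} For $y\in V$, let $y_0\in V$ solve $a(y_0,v)=2\kappa^2(y,v)$ for all $v\in V$. Then $\Re a(y+y_0,y)=\|y\|_\kappa^2$ and $\|y_0\|_\kappa\le2C_S\kappa\|y\|_\kappa$. So
\[
\|y\|_\kappa\le C\kappa\sup_{v\in V}|a(v,y)|/\|v\|_\kappa .
\]
Let $\psi=e^{\ii\kappa x_1}$, and define $\psi_h\in V$ by $a(v,\psi_h)=a(v,\psi)$ for all $v\in V$. Taking $y=\psi_h-I_h\psi$ gives $\|\psi_h-I_h\psi\|_0\le C\|\psi-I_h\psi\|_\kappa\le C\kappa^2h$.

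Fix a ball with closure in $\Omega$. Let $\vec b$ contain the values of $\psi$ at the nodes in this ball, and zeros elsewhere. For small $\kappa^2h$ we have $|\vec b|^2\simeq h^{-d}$, $|\vec x_{\psi_h}^{\,*}\vec b|\ge|\vec b|^2/2$ and $|\vec x_{\psi_h}|\le C|\vec b|$. Multiplication by $A$ enlarges the support of a vector by one layer of elements. So for $n\le c/h$ the $n$th iterate represents a function $v$ vanishing on $\partial\Omega$, and $a(v,\psi_h)=a(v,\psi)=0$. Thus $\vec x_{\psi_h}^{\,*}(\vec b-A\vec x_v)=\vec x_{\psi_h}^{\,*}\vec b$, which gives $|\vec r_n|\ge|\vec b|/(2C)$.
\end{proof}

\subsection{Inexact shifted-Laplace preconditioner}

Let $0<\sigma\le\kappa^2$, and let $B$ be the matrix of $b(u,v)=a(u,v)+\ii\sigma(u,v)$. From $\|u\|_\kappa^2=\Re b(u,u)+2\kappa^2\|u\|_0^2$ and $\sigma\|u\|_0^2\le\Im b(u,u)$ we get
\begin{equation}\label{eq:coer}
\|u\|_\kappa^2\le3\kappa^2\sigma^{-1}|b(u,u)| .
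\end{equation}
From now on we identify $V$ with $\C^N$, and run GMRES in one of two norms:
\begin{itemize}
\item[(i)] $\|\cdot\|=\|\cdot\|_0$, in which case we put $\mu=1$;
\item[(ii)] $\|\cdot\|=\|\cdot\|_\kappa$, in which case we also assume $\sigma\le4\kappa^2/C_T$ and put $\mu=1/2$.
\end{itemize}
On $(-1,1)^d$, integrating $\operatorname{div}(x|u|^2)$ gives \eqref{eq:trace} with $C_T=d/2+\sqrt d<4$, so the extra condition in (ii) holds automatically.

The preconditioner is a matrix $Q$ approximating $B^{-1}$, for example a fixed number of multigrid cycles. We assume nothing about it except a bound on its error propagation matrix $I-QB$.

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:helm} hold, and let $\|I-QB\|\le\eta\le\eta_0<1$ in case (i) or (ii). Then $\Lambda_\epsilon(QA)$ lies within distance $\epsilon$ of the set
\[
\Big\{re^{\ii\theta}:\ \frac{1-\eta}{1+C_S\sigma/\kappa}\le r\le\frac{\eta+\cos\theta}\mu\Big\},
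\]
and
\begin{align}
\It(QA,\tol)&\le C(1+\sigma/\kappa)^{\gamma(\eta)}\log(8/\tol),\label{eq:up1}\\
\It(QA,\tol)&\le C\big(\kappa^d\log\kappa+\log(1/\tol)\big).\label{eq:up2}
\end{align}
\end{theorem}

\begin{proof}
Write $T=QA=(I-E)T_0$ with $E=I-QB$ and $T_0=B^{-1}A$. For $u\in V$ put $u_1=T_0u$ and $y=u-u_1$. The equation $b(u_1,v)=a(u,v)$ has the two equivalent forms
\begin{equation}\label{eq:y}
a(y,v)=\ii\sigma(u_1,v),\qquad b(y,v)=\ii\sigma(u,v)\qquad(v\in V).
\end{equation}

\emph{Step 1: the exclusion region and \eqref{eq:up1}.} In the first equation of \eqref{eq:y}, take $v=y$ and imaginary parts. This gives $\sigma\Re(y,u_1)=\kappa\|y\|_{\partial\Omega}^2$, and hence $\Re(u,u_1)\ge\|u_1\|_0^2$. Next take $v=u_1$ and real parts. For the energy inner product $(\cdot,\cdot)_\kappa$ this gives
\begin{align*}
\Re(y,u_1)_\kappa&=2\kappa^2\Re(y,u_1)+\kappa\Im(y,u_1)_{\partial\Omega}\\
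&\ge\frac{2\kappa^3}\sigma\|y\|_{\partial\Omega}^2-\kappa\|y\|_{\partial\Omega}\|u_1\|_{\partial\Omega}\ge-\frac\sigma{8\kappa}\|u_1\|_{\partial\Omega}^2 .
\end{align*}
In case (ii) the last term is at least $-\frac12\|u_1\|_\kappa^2$, by \eqref{eq:trace}. So in both cases $\Re\langle T_0u,u\rangle\ge\mu\|T_0u\|^2$, and consequently $\|T_0\|\le1/\mu$.

Assumption \ref{as:helm} gives $\|y\|_\kappa\le C_S\sigma\|u_1\|_0$. Hence $\|u\|\le(1+C_S\sigma/\kappa)\|T_0u\|$ in both norms. Lemma \ref{le:pert} and Theorems \ref{th:excl} and \ref{th:gmres} now give the enclosure and \eqref{eq:up1}.

\emph{Step 2: the bound \eqref{eq:up2}.} We remove a part of low rank by means of a determinant, a classical device; see \cite{Ne}. Let $\beta\ge1$, and let $\Pi$ project onto the discrete Neumann eigenfunctions with eigenvalues at most $\beta^2\kappa^2$. This projection is orthogonal in both inner products. By the min-max principle and Weyl's bound, its rank satisfies $1\le k\le C(\beta\kappa)^d$.

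If $\Pi u=0$, then $|(u,y)|\le(\beta\kappa)^{-1}\|u\|_0\|y\|_\kappa$. The second equation of \eqref{eq:y} and \eqref{eq:coer} then give $\|y\|_\kappa\le3\kappa\|u\|_0/\beta$. Thus $\|(I-T_0)(I-\Pi)\|\le3/\beta$ in both norms. We have $T=I-S_1-S_2$, where
\[
S_1=E+(I-E)(I-T_0)(I-\Pi),\qquad S_2=(I-E)(I-T_0)\Pi .
\]
Fix $\beta$ so that $q:=\eta_0+6/\beta<1$. Then $\|S_1\|\le q$, $\|S_2\|\le6$, and $S_2$ has rank at most $k$.

Put $t_*=\sqrt q$, $s=t/t_*$ and $Y(t)=I-s(I-sS_1)^{-1}S_2$ for $|t|\le1$. Then $\|Y\|\le C$, and all but at most $2k$ singular values of $Y$ equal one. Hence $|\det Y|$ and $\|\adj Y\|$ are at most $C^{2k}$. Since $Y(t_*)=(I-S_1)^{-1}T$ and $\|T^{-1}\|\le C\kappa$, we also have $|\det Y(t_*)|\ge(c/\kappa)^{2k}$. Apply Lemma \ref{le:gen} with $w=-s/(1-s)$ and $\chi=\det Y/\det Y(t_*)$. The function
\[
F=(1-s)(\adj Y)(I-sS_1)^{-1}/\det Y(t_*)
\]
is holomorphic, and we can take $g=(C\kappa)^{2k}$. So $\min_{\Pol_n}\|p(T)\|\le(C\kappa)^{2k}q^{n/2}$, which implies \eqref{eq:up2}.
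\end{proof}

By norm equivalence, both bounds hold for Euclidean GMRES if $\tol$ on the right is replaced by $c\,\tol$ in case (i), and by $c\kappa h\,\tol$ in case (ii). Since $p(AQ)^T=p(Q^TA)$, these Euclidean bounds also cover right preconditioning, as used in \cite{Ha}, whenever $Q^T$ satisfies the hypothesis.

\subsection{Sharpness for the inexact preconditioner}

We now show that the exponent in \eqref{eq:up1} is attained. The matrices $A$ and $B$ are the given finite element matrices. Only the inner solver and the right-hand side are chosen.

\begin{theorem}\label{th:lower}
Let $0<\eta\le\eta_0<\cos(\pi/(2d))$. There is a constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and $\kappa^2h\log\kappa\le1$, then in each of the cases (i) and (ii) there is a matrix $Q$ with
\[
\|I-QB\|\le\eta,\qquad\It(QA,1/10)\ge c\,(\eta^2\sigma/\kappa)^{\gamma(\eta)} .
\]
\end{theorem}

\begin{proof}
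We build a subspace of localized waves on which $QA$ has the spectrum of Lemma \ref{le:sparse}, up to scaling. Since $\gamma(\eta_0)<d$, we can fix $\nu\in(0,1/2]$ with $\gamma(\eta_0)+2\nu<d$. Let $\alpha_0=\arcsin\eta_0$ and $c_1=\frac18\cos\alpha_0$. With large constants $C_1$ and $C_2$, chosen below in this order, put
\[
s=\frac{C_1\kappa}{\eta\sigma},\qquad R=\frac{c_1\eta}s\le\kappa,\qquad\eta'=\eta\Big(1-\frac{C_2}{\log\kappa}\Big),\qquad\alpha=\arcsin\eta' .
\]
Take $\kappa_0$ so large that $\eta'\ge\eta/2$. If $R<2$, the claim follows from $\It\ge1$ with $Q=B^{-1}$. Otherwise let $Z$ and $\omega_z$ be given by Lemma \ref{le:sparse}.

\emph{Step 1: frequencies.} The symbol of the exactly preconditioned operator is
\[
t(\xi)=\frac{\varrho(\xi)}{\varrho(\xi)+\ii},\qquad\varrho(\xi)=\frac{|\xi|^2-\kappa^2}\sigma .
\]
For $z=\pm\ii re^{\ii\vartheta}\in Z$, put $\varrho_z=\mp sr/\cos\vartheta$, and define the shell
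\[
\Gamma_z=\{\xi\in\mathbb R^d:|\varrho(\xi)-\varrho_z|\le c_1\eta sr^{1-\nu}\}.
\]
We have $\ii sz/\varrho_z=e^{\ii\vartheta}\cos\vartheta$, which is at distance $|\sin\vartheta|$ from $1$. On $\Gamma_z$ we have $|\varrho_z/\varrho-1|\le2c_1\eta r^{-\nu}$. Also $|sz|\le c_1\eta(r/R)^\nu$. Since $1/t=1+\ii/\varrho$, it follows that
\begin{equation}\label{eq:symbol}
|sz/t(\xi)-1|\le|\sin\vartheta|+4c_1\eta\,m(r)\le\eta'\qquad(\xi\in\Gamma_z).
\end{equation}
The last step uses $\sin\alpha-|\sin\vartheta|\ge\alpha\,m(r)\cos\alpha_0$ and $\alpha\ge\eta/2$. On $\Gamma_z$ we have $|\varrho|\le1/4$. So the shell lies in $\kappa/2\le|\xi|\le2\kappa$ and has thickness at least $\frac12c_1C_1r^{1-\nu}$.

After a translation, $\Omega$ contains a fixed closed cube $[0,\ell]^d$. Partition the lattice $\frac{2\pi}\ell\mathbb Z^d$ into blocks $\xi+\frac{2\pi}\ell\{-2,\dots,2\}^d$ with centers $\xi\in\frac{10\pi}\ell\mathbb Z^d$. For large $C_1$, a volume comparison shows that $\Gamma_z$ contains at least $c\kappa^{d-1}r^{1-\nu}$ whole blocks. For $\kappa\ge\kappa_0$ this exceeds the bound in \eqref{eq:count}, because $r\le\kappa$ and $\gamma(\eta_0)+2\nu<d$. Going through $Z$ in order of increasing modulus, we can therefore assign to each $z$ its own block inside $\Gamma_z$. Let $\xi_z$ be its center.

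\emph{Step 2: localized waves.} Let $y_z=e^{\ii\xi_z\cdot x}\prod_{j=1}^d\sin^4(\pi x_j/\ell)$ on the cube, and $y_z=0$ elsewhere. Then $y_z\in H^4(\Omega)$, and its Fourier series on the cube is supported in the block of $z$. Put $u_z=(-\Delta-\kappa^2+\ii\sigma)y_z$. These functions are nonzero and orthogonal in both inner products. On their span $X$, define linear maps by
\[
Wu_z=(-\Delta-\kappa^2)y_z,\qquad Du_z=sz\,u_z .
\]
Integration by parts gives
\begin{equation}\label{eq:W}
b(Wu,v)=a(u,v)\qquad(u\in X,\ v\in H^1(\Omega)).
\end{equation}
The map $W$ multiplies Fourier coefficients by $t(\xi)$. By Parseval's identity and \eqref{eq:symbol}, in either norm,
\begin{equation}\label{eq:WD}
\|(W-D)u\|\le\eta'\|Wu\|,\qquad\tfrac s2\|u\|\le\|Wu\|\le\|u\|\qquad(u\in X).
\end{equation}

\emph{Step 3: discretization.} Every $v\in X+WX$ belongs to $H^2(\Omega)$ and has frequencies comparable to $\kappa$. Hence $\|v\|_\kappa\simeq\kappa\|v\|_0$, and $\|v-I_hv\|\le C\kappa h\|v\|$ in either norm. Let $u\in X$, $T_0=B^{-1}A$ and $e=T_0I_hu-I_hWu$. By \eqref{eq:W},
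\[
b(e,v)=a(I_hu-u,v)-b(I_hWu-Wu,v)\qquad(v\in V).
\]
Take $v=e$, and use \eqref{eq:coer}, \eqref{eq:WD} and the mesh condition. In either norm,
\[
\|e\|\le C\frac{\kappa^3h}\sigma\|u\|\le\frac{C\eta}{\log\kappa}\|Wu\| .
\]
As $\kappa h\le1/\log\kappa$, it follows that
\begin{align*}
\|T_0I_hu-I_hDu\|&\le\Big(\eta'+\frac{C\eta}{\log\kappa}\Big)\|Wu\|,\\
\|T_0I_hu\|&\ge\Big(1-\frac C{\log\kappa}\Big)\|Wu\|,
\end{align*}
with $C$ independent of $C_2$. Choose $C_2\ge2C$, and increase $\kappa_0$ if necessary. Then $T_0I_h$ is injective on $X$, and $\|T_0I_hu-I_hDu\|\le\eta\|T_0I_hu\|$.

\emph{Step 4: the inner solver.} Define $E$ on $T_0I_hX$ by
\[
ET_0I_hu=T_0I_hu-I_hDu,
\]
and let $E=0$ on the orthogonal complement. Then $\|E\|\le\eta$. The matrix $Q=(I-E)B^{-1}$ satisfies $I-QB=E$ and $QAI_hu=I_hDu$ on $X$.

Choose the right-hand side of the preconditioned system to be $I_hu$, where $u=\sum_z\omega_z^{1/2}u_z/\|u_z\|$. For $p\in\Pol_n$ with $n\le cR^{\gamma(\eta')}$, inequality \eqref{eq:slow} gives
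\[
\frac{\|p(QA)I_hu\|}{\|I_hu\|}=\frac{\|I_hp(D)u\|}{\|I_hu\|}\ge\frac17\cdot\frac{1-C\kappa h}{1+C\kappa h}>\frac1{10}.
\]
Finally $R^{\gamma(\eta')}\ge cR^{\gamma(\eta)}$, because $R\le\kappa$ and $\gamma(\eta)-\gamma(\eta')\le C/\log\kappa$.
\end{proof}

\begin{corollary}\label{co:sharp}
Let Assumption \ref{as:helm} hold, and let $\sigma=\kappa^2/2$ and $\kappa^2h\log\kappa\le1$, in case (i) or (ii). Fix $\eta\in(0,1)$, and let $\It_\eta$ be the maximum of $\It(QA,1/10)$ over all $Q$ with $\|I-QB\|\le\eta$. As $\kappa\to\infty$,
\[
\It_\eta\simeq\kappa^{\gamma(\eta)}\quad\text{if }\eta<\cos\frac\pi{2d},\qquad\It_\eta=\kappa^{d+o(1)}\quad\text{otherwise}.
\]
The implied constants may depend on $\eta$.
\end{corollary}

\begin{proof}
The first case is \eqref{eq:up1} together with Theorem \ref{th:lower}. In the second, use \eqref{eq:up2}, and apply Theorem \ref{th:lower} with accuracies increasing to $\cos(\pi/(2d))$.
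\end{proof}

For example, inner solvers that halve the error need $\kappa^{3/2}$ iterations in the worst case, up to constants.

The two theorems also show how accurate the inner solver must be to keep the count linear in $\kappa$ when $\sigma=\kappa^2/2$. We have $1+2\eta/\pi\le\gamma(\eta)\le1+C\eta$ for $\eta\le1/2$. By \eqref{eq:up1}, an accuracy $\eta\le\min(1/2,1/\log\kappa)$ gives $O(\kappa\log(8/\tol))$ iterations. A stationary inner iteration with a uniform contraction factor reaches this accuracy in $O(\log\log\kappa)$ steps. Conversely, suppose that $\It_\eta=O(\kappa)$ on the meshes of Theorem \ref{th:lower}, with $\eta$ depending on $\kappa$. That theorem forces $\eta\le1/2$ for large $\kappa$, and then $\kappa^{2\eta/\pi}\le C\eta^{-3}$. Hence $\eta=O(\log\log\kappa/\log\kappa)$.

\section{Conclusions}

An angle condition enlarges the disc excluded by stability to a keyhole, and the region in Theorem \ref{th:excl} is the largest that our assumptions allow. Since the keyhole reaches infinity, it yields a GMRES estimate even when the FOV contains the origin in its interior. For the Helmholtz equation the angle condition can be read from the weak form. Under discrete stability and on sufficiently fine meshes, this determines the order of the worst-case count without a preconditioner, and its exponent for an inexact shifted Laplacian.

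The results have some limits. The lower bounds concern a fixed tolerance. The inner solver in Theorem \ref{th:lower} is constructed for the purpose, so the theorem shows what can be deduced from a contraction factor alone; a particular multigrid cycle may do better. A factor $\log\log\kappa$ separates the sufficient and the necessary accuracy for a linear count. Finally, the applications use the sign of $\Im a(u,u)$, so perfectly matched layers would need a separate argument.

\end{document}
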